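# Lifted Relaxations with Dimension-Free Gaps for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cory-Wright and Pauphilet (2026) relax quadratic problems over $n\times m$ matrices of rank at most $k$ to a compact semidefinite program, but do not bound its gap. We strengthen their relaxation to an explicit hierarchy in which each fixed level has polynomial size. For every nonnegative, strongly convex quadratic objective with condition number $\kappa$, level $d$ is within a factor $1+O(k^3\kappa/d)$ of the optimum, regardless of $n$ and $m$. Any number of ellipsoidal side constraints can also be met to relative accuracy $\varepsilon$, at the price of a factor $\log(1/\varepsilon)$ in the level. A matching lower bound shows that, for fixed $k$, the worst-case ratio of level $d$ is $\Theta(1+\kappa/d)$. The compact relaxation has ratio $\Omega(\kappa)$, and for $k=1$ this persists after all of its projection cuts are added.

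*Key words:* rank constraints; semidefinite hierarchies; integrality gaps; matrix completion

## 1. Introduction

We study semidefinite lower bounds on

$$
z^\star=\min_{X\in\mathbb R^{n\times m}}\ \lambda\operatorname{rank}(X)+q_0(X)\quad\text{s.t.}\quad \operatorname{rank}(X)\le k,\quad q_i(X)\le b_i\ \ \forall i\in\mathcal I. \tag{1}
$$

Here $\lambda\ge0$, $1\le k\le\min\{n,m\}$, and $q_i(X)=x^\top Q_ix+\langle E_i,X\rangle+c_i$ with $x=\operatorname{vec}(X^\top)$.

The main theorem of Cory-Wright and Pauphilet (2026, Theorem 1) reduces a Shor-type lifting of (1) to the compact relaxation

$$
\begin{aligned}
z_{\rm c}=\min_{X,W,Y}\quad&\lambda\operatorname{tr}(Y)+\langle Q_0,W\rangle+\langle E_0,X\rangle+c_0\\
\text{s.t.}\quad&\langle Q_i,W\rangle+\langle E_i,X\rangle+c_i\le b_i\ \ \forall i\in\mathcal I,\qquad W\succeq xx^\top,\\
&\begin{pmatrix}\sum_jW^{(j,j)}&X^\top\\X&Y\end{pmatrix}\succeq0,\qquad Y\preceq I,\qquad\operatorname{tr}(Y)\le k,
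\end{aligned}\tag{2}
$$

where $W^{(j,j')}$ are the $m\times m$ blocks of $W$. They tighten (2) with an infinite family of projection cuts. Neither result says how close the bound is to $z^\star$.

We construct relaxations that dominate (2) for all data, and we bound their gap under the following assumption.

**Assumption 1.** For each $i\in\mathcal I\cup\{0\}$, we have $q_i\ge0$ on $\mathbb R^{n\times m}$ and $\mu_iI\preceq Q_i\preceq\kappa\mu_iI$ for some $\mu_i>0$.

Nonnegativity is a normalization, achieved by adding constants. Positive definiteness is also the setting in which Cory-Wright and Pauphilet compare (2) with the perspective relaxation of Bertsimas et al. (2023a).

Besides those two papers, three lines of work are closely related.

(i) Rank-constrained problems admit convergent semidefinite hierarchies (Lasserre 2001, Yu et al. 2022, Derksen et al. 2024) and branch-and-bound schemes (Bertsimas et al. 2023b). General convergence rates, such as that of Fang and Fawzi (2021), require a level that grows with the number of variables.

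(ii) Greedy and local search methods have guarantees in terms of $\kappa$, but may return matrices of rank larger than $k$ (Shalev-Shwartz et al. 2011, Axiotis and Sviridenko 2021).

(iii) For quantum separability, a rank-one problem, Malavolta (2026) gives a polynomial-time algorithm at constant Frobenius accuracy, and Jeronimo et al. (2026) prove dimension-free de Finetti theorems in that norm. The resulting optimization error is additive and scales with the Frobenius norm of the objective matrix. Under Assumption 1, that norm is at least $\mu_0\sqrt{nm}$.

**Main contributions:** Theorem 1 bounds the relative gap of level $d$ of our hierarchy by $O(k^3\kappa/d)$. We know of no earlier polynomial-size relaxation whose feasible region is independent of the objective and whose relative gap is arbitrarily small for fixed $k$ and $\kappa$. Theorem 3 shows that level $\Omega(k\kappa)$ is necessary for a constant ratio. For $k=1$, the second level also implies every projection cut (Proposition 2).

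Our proof builds on known techniques. Raising the degree in only one factor follows Doherty et al. (2004). Conditioning until a variance stops decreasing is global correlation rounding (Barak et al. 2011), and reweighting by squares follows Barak et al. (2017). Our random reweighting is a polynomial analog of stochastic localization (Eldan 2020). The additional step is to measure the rounding error against the variance of the product $UV^\top$, rather than against the size of its factors. This is what makes the gap relative.

**Structure:** Section 2 defines and analyzes the hierarchy. Section 3 applies it to matrix completion and reduced rank regression. The lower bound is proved in the supplementary material.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $M^\dagger$ for the pseudoinverse. The matrix $[X]_r$ is a truncated singular value decomposition of $X$, so it is a nearest matrix of rank at most $r$. Linear functionals act entrywise on matrices of polynomials. All expectations $\mathbb E$ are over finitely many outcomes.

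## 2. A Hierarchy of Lifted Relaxations for Low-Rank Optimization Problems

A matrix of rank $r$ can be written as $X=UV^\top$ with $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{m\times r}$ and $U^\top U=I_r$. For $\lambda=0$, a degree-two lifting of this factorization recovers (2) (Cory-Wright and Pauphilet 2026, Proposition 4). We keep degree two in $V$ and raise the degree in $U$.

Section 2.1 states the relaxation and its guarantee. Section 2.2 decomposes feasible points into points that are nearly of low rank, and Section 2.3 rounds them. Section 2.4 treats projection cuts and lower bounds.

### 2.1. The Relaxation and Its Gap

Fix $r\le k$ and $d\ge1$. Let $\mathcal P_d$ be the space of polynomials of degree at most $2d$ in $U$ and at most two in $V$. Inside a functional, $X$ abbreviates $UV^\top$ and $q_i$ abbreviates $q_i(UV^\top)$. Let $\mathcal L_d^r$ be the set of linear functionals $L$ on $\mathcal P_d$ with $L[1]=1$ and

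$$
\begin{aligned}
L[p^2]&\ge0&&\text{for all $p$ of degree at most $d$ in $U$ and at most one in $V$},\\
L[(U^\top U-I_r)\,p]&=0&&\text{for all }p\in\mathcal P_{d-1},\\
L[(b_i-q_i)\,p^2]&\ge0&&\text{for all $i\in\mathcal I$ and all $p=p(U)$ of degree at most $d-1$}.
\end{aligned}
$$

The level-$d$ bound is

$$
z_d=\min_{0\le r\le k}\ \inf_{L\in\mathcal L_d^r}\ \lambda r+L[q_0]. \tag{3}
$$

For each $r$, this is a semidefinite program in the values of $L$ on monomials. It has one block of dimension $\binom{nr+d}{d}(mr+1)$, and one block of dimension $\binom{nr+d-1}{d-1}$ per side constraint. Its feasible region does not depend on the objective. The case $r=0$ represents $X=0$ exactly, so our proofs take $r\ge1$.

We write $X_L=L[X]$, $W_L=L[xx^\top]$ and $Y_L=L[UU^\top]$.

**Proposition 1.** *For arbitrary data, $z_{\rm c}\le z_1\le z_2\le\dots\le z^\star$. If $d\ge2$ and $L\in\mathcal L_d^r$, then $(X_L,W_L,Y_L)$ is feasible in (2), with objective value $\lambda r+L[q_0]$.*

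*Proof of Proposition 1.* Evaluation at a factorization of a feasible matrix of rank $r$ belongs to $\mathcal L_d^r$, so $z_d\le z^\star$. Restriction maps $\mathcal L_{d+1}^r$ into $\mathcal L_d^r$, so the bounds are nondecreasing.

Let $L\in\mathcal L_d^r$. Nonnegativity on squares gives $W_L\succeq L[x]L[x]^\top$. The equality constraints give $\operatorname{tr}(Y_L)=r$ and $\Theta:=\sum_jW_L^{(j,j)}=L[X^\top X]=L[VV^\top]$. Hence

$$
\begin{pmatrix}\Theta&X_L^\top\\X_L&Y_L\end{pmatrix}=L\left[\begin{pmatrix}V\\U\end{pmatrix}\begin{pmatrix}V\\U\end{pmatrix}^{\!\top}\right]\succeq0 .
$$

The side constraints follow from $p=1$. If $d\ge2$, then $I-Y_L=L[(I-UU^\top)^2]\succeq0$.

If $d=1$, replace $Y_L$ by $X_L\Theta^\dagger X_L^\top\preceq Y_L$. The block inequality still holds, the objective does not increase, and the new matrix is at most $I$ because $\Theta\succeq X_L^\top X_L$. ∎

The first inequality can be strict by an arbitrarily large factor.

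**Example 1.** Let $n=m=2$, $k=1$, $\lambda=0$ and $\mathcal I=\emptyset$. Write $X=aI+bJ+S$, where $J$ is the rotation by $\pi/2$ and $S$ is symmetric with trace zero. Take

$$
q_0(X)=2\kappa(a-1)^2+\kappa\|S\|^2+2b^2=\kappa+4\kappa(a-\tfrac12)^2+2(\kappa+1)b^2-2\kappa\det X .
$$

Since $\det(UV^\top)$ is the zero polynomial for $r=1$, we get $z_1=z^\star=\kappa$. In (2), the point $X=aI$, $Y=I/2$, $W=xx^\top+a^2\operatorname{vec}(J)\operatorname{vec}(J)^\top$ is feasible. Choosing $a=\kappa/(\kappa+1)$ gives $z_{\rm c}\le2\kappa/(\kappa+1)<2$.

We now state the main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\mathcal I=\emptyset$, then for every $d\ge3$,*

$$
z_{\rm c}\le z_d\le z^\star\le\Big(1+\frac{2400\,k^3\kappa}{d-2}\Big)z_d .
$$

*(b) Let $\mathcal I$ be arbitrary, let $\varepsilon\in(0,1]$, and let*

$$
d\ge2+\lceil2048\,k^3\kappa/\varepsilon\rceil\cdot\lceil2\log_2(8/\varepsilon)\rceil .
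$$

*For every $r\le k$ and $L\in\mathcal L_d^r$, there is a matrix $\hat X$ of rank at most $r$ with*

$$
q_0(\hat X)\le(1+\varepsilon)L[q_0],\qquad q_i(\hat X)\le(1+\varepsilon)b_i\quad\forall i\in\mathcal I .
$$

*In particular, Problem (1) with right-hand sides $(1+\varepsilon)b_i$ has value at most $(1+\varepsilon)z_d$.*

### 2.2. Splitting a Feasible Point into Nearly Low-Rank Points

This subsection makes no assumption on the data. For $L\in\mathcal L_d^r$, define the variance and the rounding error by

$$
\sigma(L)=L\big[\|X-X_L\|^2\big],\qquad e(L)=\|X_L-[X_L]_r\| .
$$

For $d'\le d$, a *level-$d'$ splitting* of $L$ is a random functional $L'$, taking finitely many values in $\mathcal L_{d'}^r$, such that $\mathbb E\,L'[p]=L[p]$ for all $p\in\mathcal P_{d'}$. Splitting each outcome of a splitting gives another splitting of $L$.

**Lemma 1.** *Let $d\ge2$ and $L\in\mathcal L_d^r$. Then $L\big[\|V-X_L^\top U\|^2\big]+e(L)^2\le\sigma(L)$.*

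*Proof of Lemma 1.* Expanding and using $L[\|X\|^2]=L[\|V\|^2]$ gives

$$
\sigma(L)=L\big[\|V-X_L^\top U\|^2\big]+\langle I-Y_L,\,X_LX_L^\top\rangle .
$$

We have $0\preceq Y_L\preceq I$ and $\operatorname{tr}(Y_L)=r$. So $\langle Y_L,X_LX_L^\top\rangle$ is at most the sum of the $r$ largest eigenvalues of $X_LX_L^\top$, and the last term is at least $e(L)^2$. ∎

For a matrix $Z$ with $r$ columns whose entries are linear in $(U,V)$, put

$$
\operatorname{Var}_L(Z)=L\big[\|Z-L[Z]\|^2\big]\ge0,\qquad C_L(Z)=L[UZ^\top]-L[U]L[Z]^\top .
$$

By giving up one level, we can lower the variance of every $Z$ that is correlated with $U$.

**Lemma 2.** *Let $d\ge2$. Every $L\in\mathcal L_d^r$ has a level-$(d-1)$ splitting $L'$ such that, for all such $Z$,*

$$
\|C_L(Z)\|^2\le4r^2\big(\operatorname{Var}_L(Z)-\mathbb E\operatorname{Var}_{L'}(Z)\big).
$$

*Proof of Lemma 2.* Let $y=\operatorname{vec}(U)/\sqrt r$. For $g\in\{\pm1\}^{nr}$, set

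$$
w_g=\frac{1+(1+g^\top y)^2}{3},\qquad L_g[p]=\frac{L[w_gp]}{L[w_g]}\quad(p\in\mathcal P_{d-1}).
$$

The weight $w_g$ is a sum of squares of affine functions of $U$, and $L[w_g]\ge1/3$. Hence $L_g\in\mathcal L_{d-1}^r$.

Write $\operatorname{avg}$ for the uniform average over $g$. Then $\operatorname{avg}w_g=(2+\|y\|^2)/3$, and $L[(\|y\|^2-1)p]=0$ for $p\in\mathcal P_{d-1}$. So drawing $g$ with probability $2^{-nr}L[w_g]$ and setting $L'=L_g$ defines a splitting.

Fix $Z$. Put $\zeta=\operatorname{vec}(Z-L[Z])$ and $K=L[\zeta y^\top]$. The decrease in variance is

$$
\Delta:=\operatorname{Var}_L(Z)-\mathbb E\operatorname{Var}_{L'}(Z)=\mathbb E\|L_g[\zeta]\|^2 .
$$

We have $L[w_g\zeta]=\frac23Kg+\frac13L[(g^\top y)^2\zeta]$, and third moments of $g$ vanish under $\operatorname{avg}$. Therefore

$$
\mathbb E\langle Kg,L_g[\zeta]\rangle=\operatorname{avg}\langle Kg,L[w_g\zeta]\rangle=\tfrac23\|K\|^2 .
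$$

Next, let $S=K^\top K$ and $M=L[yy^\top]$. Both are positive semidefinite and $\operatorname{tr}(M)=1$, so

$$
\operatorname{avg}\,(g^\top Sg)(g^\top Mg)=\operatorname{tr}(S)+2\sum_{i\ne j}S_{ij}M_{ij}\le\operatorname{tr}(S)+2\langle S,M\rangle\le3\operatorname{tr}(S).
$$

It follows that

$$
\mathbb E\|Kg\|^2=\tfrac13\operatorname{avg}\,(g^\top Sg)\big(2+2g^\top L[y]+g^\top Mg\big)\le\tfrac53\|K\|^2 .
$$

By Cauchy–Schwarz, $\frac49\|K\|^4\le\frac53\|K\|^2\Delta$, so $\|K\|^2\le4\Delta$.

Finally, partition $K$ into $r^2$ blocks according to the columns of $Z$ and $U$. Then $C_L(Z)^\top$ is $\sqrt r$ times the sum of the $r$ diagonal blocks, so $\|C_L(Z)\|^2\le r^2\|K\|^2$. ∎

Iterating Lemma 2 with $Z=V$ would bring $X_L$ close to the low-rank matrix $L[U]L[V]^\top$. However, the error would scale with $\operatorname{Var}_L(V)$. This can be large even when $\sigma(L)=0$, because factorizations are not unique. We therefore recenter $V$ and use a different low-rank matrix.

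**Theorem 2.** *Let $T\ge1$ be an integer and $d\ge T+2$. Every $L\in\mathcal L_d^r$ has a level-$(d-T)$ splitting $L'$ with*

$$
\mathbb E\,e(L')\le8\sqrt{r^3\sigma(L)/T}.
$$

*Proof of Theorem 2.* Apply Lemma 2 repeatedly to obtain random functionals $L=L_0,L_1,\dots,L_T$. Draw $t$ independently and uniformly from $\{0,\dots,T-1\}$, and let $L'$ be the restriction of $L_t$ to $\mathcal P_{d-T}$. This is a splitting of $L$. For each fixed $Z$, the decreases in variance telescope, so

$$
\mathbb E\|C_{L'}(Z)\|^2\le4r^2\operatorname{Var}_L(Z)/T .
$$

Put $C=C_{L'}(U)$ and $F=C_{L'}(V-X_L^\top U)$. We have $\operatorname{Var}_L(U)\le r$, and Lemma 1 gives $\operatorname{Var}_L(V-X_L^\top U)\le\sigma(L)$. Thus

$$
\mathbb E\|C\|^2\le4r^3/T,\qquad\mathbb E\|F\|^2\le4r^2\sigma(L)/T. \tag{4}
$$

Define $\rho\ge0$ by

$$
\rho^2=L'\big[\|X-X_L\|^2\big]=\sigma(L')+\|X_{L'}-X_L\|^2,
$$

so that $\mathbb E\rho^2=\sigma(L)$. We claim that, for every outcome,

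$$
e(L')\le2\|F\|+2\|C\|\rho. \tag{5}
$$

If $\|C\|>1/2$, this follows from Lemma 1, since $e(L')\le\sqrt{\sigma(L')}\le\rho$.

Suppose $\|C\|\le1/2$. By definition, $F=X_{L'}-L'[U]L'[V]^\top-CX_L$. Rearranging,

$$
X_{L'}=(I-C)^{-1}L'[U]L'[V]^\top+(I-C)^{-1}\big(F+C(X_L-X_{L'})\big).
$$

The first term has rank at most $r$, and $\|(I-C)^{-1}\|_{\rm op}\le2$. This proves (5).

Taking expectations in (5), and using (4) and Cauchy–Schwarz, gives $\mathbb E\,e(L')\le(4r+4r^{3/2})\sqrt{\sigma(L)/T}$. ∎

### 2.3. From Splittings to Relative Gaps

Under Assumption 1, each $q_i$ has the form $\|Q_i^{1/2}(x-a_i)\|^2+c_i'$ with $c_i'\ge0$. Hence $\sqrt{q_i}$ is Lipschitz with constant $\sqrt{\kappa\mu_i}$. Also, $L[q_i]=q_i(X_L)+\langle Q_i,W_L-L[x]L[x]^\top\rangle$. Every $L\in\mathcal L_d^r$ therefore satisfies

$$
\mu_i\sigma(L)\le L[q_i],\qquad\sqrt{q_i([X_L]_r)}\le\sqrt{L[q_i]-\mu_i\sigma(L)}+\sqrt{\kappa\mu_i}\;e(L). \tag{6}
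$$

Thus a large variance pays for the rounding error. If the variance is small, another splitting makes the rounding error smaller still.

*Proof of Theorem 1.* **Part (a).** By Proposition 1, only the last inequality needs proof. Fix $r$ and $L\in\mathcal L_d^r$. Let $v=L[q_0]$, and let $v^\star$ be the minimum of $q_0$ over matrices of rank at most $r$. Put $D=d-2$ and $N=\lceil64k^3\kappa\rceil\le65k^3\kappa$. Since $z^\star\le\lambda r+v^\star$, it suffices to prove

$$
v^\star\le(1+36N/D)\,v .
$$

If $v=0$, then (6) and Lemma 1 give $\sigma(L)=e(L)=v^\star=0$. Otherwise, let $\theta=\sqrt{v^\star/v}$. We may assume $\theta>1$.

Take positive integers $T_1,\dots,T_J$ with sum at most $D$. Let $L_0=L$, and obtain $L_j$ by applying Theorem 2 with parameter $T_j$ to each outcome of $L_{j-1}$. Set $s_j=\mu_0\,\mathbb E\sigma(L_j)/v\in[0,1]$. Apply (6) to $L_j$, take expectations, and use Theorem 2 and the concavity of the square root. This gives

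$$
\theta\le\sqrt{1-s_j}+\sqrt{Ns_{j-1}/T_j}\le1-\frac{s_j}{2}+\sqrt{Ns_{j-1}/T_j}. \tag{7}
$$

If $D<16N$, take $J=1$ and $T_1=D$. Then $\theta^2\le(1+\sqrt{N/D})^2\le1+9N/D$.

If $D\ge16N$, take $T_j=8N2^j$, with $J\ge1$ maximal subject to $\sum_{j\le J}T_j=16N(2^J-1)\le D$. Whenever $s_{j-1}\le2^{1-j}$, inequality (7) gives

$$
s_j\le2^{-j}-2(\theta-1).
$$

Since $s_0\le1$ and $\theta>1$, this holds for all $j\le J$ by induction. As $s_J\ge0$, we obtain $\theta-1\le2^{-J-1}\le\min\{1/4,\,16N/D\}$. Hence $\theta^2-1\le\frac94\cdot16N/D=36N/D$.

**Part (b).** Put $\delta=\varepsilon/8$, $\beta=\delta/\kappa$, $T=\lceil256k^3/\beta\rceil$ and $J=\lceil2\log_2(1/\delta)\rceil$. Then $d\ge JT+2$.

Call a functional $M$ *good* if $e(M)^2\le\beta\sigma(M)$. Set $h(M)=0$ if $M$ is good, and $h(M)=e(M)$ otherwise. Starting from $L$, perform $J$ rounds. In each round, keep the good outcomes and split all others by Theorem 2 with parameter $T$. When $M$ is split into $M'$,

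$$
\mathbb E\,h(M')\le\mathbb E\,e(M')\le\tfrac12\sqrt{\beta\sigma(M)}\le\tfrac12h(M).
$$

So the expectation of $h$ is at most $\frac12\sqrt{\beta\sigma(L)}$ after one round, and each later round at least halves it. The final splitting $L'$ satisfies

$$
\mathbb E\,h(L')\le2^{-J}\sqrt{\beta\sigma(L)}\le\delta^2\sqrt{\sigma(L)/\kappa}.
$$

By Markov's inequality, $h(L')\le\delta\sqrt{\sigma(L)/\kappa}$ with probability at least $1-\delta$. Put $b_0=L[q_0]$. Since $L'[q_0]$ is nonnegative with mean $b_0$, some outcome $M$ in this event has $M[q_0]\le b_0/(1-\delta)$. Every outcome also has $M[q_i]\le b_i$ for $i\in\mathcal I$.

Let $\hat X=[X_M]_r$ and $i\in\mathcal I\cup\{0\}$. Using (6), Cauchy–Schwarz, and $\mu_i\sigma(L)\le b_i$,

$$
\begin{aligned}
\sqrt{q_i(\hat X)}&\le\sqrt{M[q_i]-\mu_i\sigma(M)}+\sqrt{\delta\mu_i\sigma(M)}+\sqrt{\kappa\mu_i}\,h(M)\\
&\le\sqrt{(1+\delta)M[q_i]}+\delta\sqrt{b_i}\ \le\ \Big(\sqrt{\tfrac{1+\delta}{1-\delta}}+\delta\Big)\sqrt{b_i}\ \le\ (1+3\delta)\sqrt{b_i}.
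\end{aligned}
$$

Finally, $(1+3\delta)^2\le1+8\delta=1+\varepsilon$, because $\delta\le1/8$. ∎

**Remark 1.** The rounding is constructive. Lemma 2 uses only moments of $g$ up to order four, so a four-wise independent family of $O(n^2k^2)$ sign vectors suffices (Alon et al. 1986). Every outcome above is $L$ reweighted by a product of at most $d-2$ weights $w_g$. One can therefore find $\hat X$ by computing $(nk)^{O(d)}$ truncated singular value decompositions.

### 2.4. Projection Cuts and the Failure of Low Levels

For $A\in\mathbb R^{p\times n}$, let $\Theta_A(W)=\sum_{j,j'}(A^\top A)_{jj'}W^{(j,j')}$, which linearizes $X^\top A^\top AX$. The projection cut for $(A,B)$ (Cory-Wright and Pauphilet 2026, Theorem 2) requires a matrix $Z$ with

$$
\begin{pmatrix}B^\top\Theta_A(W)B&(AXB)^\top\\AXB&Z\end{pmatrix}\succeq0,\quad AYA^\top\preceq\|A\|_{\rm op}^2Z,\quad Z\preceq I,\quad\operatorname{tr}(Z)\le k. \tag{8}
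$$

These cuts are valid, so any of them can be imposed on $(X_L,W_L,Y_L)$ without affecting Theorem 1. In rank one, they are all redundant.

**Proposition 2.** *Let $k=1$ and $L\in\mathcal L_2^1$. Then $(X_L,W_L,Y_L)$ satisfies (8) for all $A$ and $B$.*

*Proof of Proposition 2.* The case $A=0$ is trivial. Otherwise, by congruence, we may take $B=I$ and $\|A\|_{\rm op}=1$. Here $U$ and $V$ are vectors. Put

$$
\alpha=AU,\qquad\phi=\begin{pmatrix}V\\U\end{pmatrix},\qquad N=L[\alpha\phi^\top],\qquad S=L[\|\alpha\|^2\phi\phi^\top]\succeq0 .
$$

For any matrix $G$,

$$
2\langle G,N\rangle-\operatorname{tr}(GSG^\top)=1-L\big[(1-\alpha^\top G\phi)^2\big]-L\big[\|\alpha\|^2\|G\phi\|^2-(\alpha^\top G\phi)^2\big]\le1,
$$

because the last bracket is a sum of admissible squares by Lagrange's identity. Boundedness in $G$ forces $N=NS^\dagger S$. Taking $G=NS^\dagger$ shows that $Z=NS^\dagger N^\top$ has trace at most one. Thus $Z\preceq I$ and

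$$
\begin{pmatrix}S&N^\top\\N&Z\end{pmatrix}\succeq0 .
$$

Deleting the rows and columns of $S$ indexed by $U$ gives the first inequality in (8). Now delete those indexed by $V$ instead, and note that

$$
Y_L-L[\|\alpha\|^2UU^\top]=L\big[(U^\top(I-A^\top A)U)\,UU^\top\big]\succeq0 .
$$

This gives $\begin{pmatrix}Y_L&Y_LA^\top\\AY_L&Z\end{pmatrix}\succeq0$, and hence $AY_LA^\top\preceq Z$. ∎

The level must nevertheless grow with both $\kappa$ and $k$. The next result is proved in Section EC.1.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $k,d\ge1$ and $\kappa\ge2$, some instance satisfying Assumption 1, with $\lambda=0$, $\mathcal I=\emptyset$ and $z^\star>0$, has*

$$
z^\star\ge c\,\kappa\min\{1,k/d\}\,z_d .
$$

For fixed $k$ and all $d\ge3$, Theorems 1 and 3 show that the worst-case value of $z^\star/z_d$ is $\Theta(1+\kappa/d)$. Taking $d=1$ shows that (2) has ratio $\Omega(\kappa)$ for every $k$. Taking $k=1$ and $d=2$, and using Proposition 2, shows that adding all projection cuts to (2) still leaves a ratio of $\Omega(\kappa)$.

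## 3. Examples of Gap Guarantees

We now specialize our results to two standard problems.

### 3.1. Matrix Completion

Given observations $A_{ij}$ for $(i,j)\in\Omega$, let $\ell(X)=\sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2$. We take $\lambda=0$ and assume nothing about $A$ or $\Omega$.

**Corollary 1.** *Let $d\ge3$.*

*(a) For the objective $\frac1{2\gamma}\|X\|^2+\frac12\ell(X)$ with $\gamma>0$,*

$$
z^\star\le\Big(1+\frac{2400k^3(1+\gamma)}{d-2}\Big)z_d .
$$

*(b) For the unregularized objective $\ell(X)$ with the side constraint $\|X\|^2\le R^2$,*

$$
\sqrt{z^\star}\le\sqrt{z_d}+8R\sqrt{k^3/(d-2)} .
$$

*Proof of Corollary 1.* In (a), Assumption 1 holds with $\kappa=1+\gamma$.

For (b), let $L\in\mathcal L_d^r$, so that $\sigma(L)\le R^2$. Apply Theorem 2 with $T=d-2$. Each matrix $[X_{L'}]_r$ is feasible, because $\|[X_{L'}]_r\|\le\|X_{L'}\|\le R$. Since $\sqrt\ell$ is $1$-Lipschitz and $\ell(X_{L'})\le L'[\ell]$, we have $\sqrt{z^\star}\le\sqrt{L'[\ell]}+e(L')$. Take expectations, and then the infimum over $r$ and $L$. ∎

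### 3.2. Reduced Rank Regression with Task-Specific Designs

Consider the loss $\sum_{j=1}^m\|B_j-A_jX_j\|^2$, where $X_j$ is the $j$th column of $X$ and each task has its own design matrix $A_j$. Such designs arise, for instance, when some responses are missing.

Suppose that $\Sigma\preceq A_j^\top A_j\preceq\kappa\Sigma$ for all $j$ and some $\Sigma\succ0$. The substitution $\tilde X=\Sigma^{1/2}X$ preserves rank and yields Assumption 1. Theorem 1(a) then applies to the transformed problem, with a rank constraint and any rank penalty. The gap bound depends on how much the designs differ from one another, and not on the conditioning of $\Sigma$.

## 4. Conclusion

Raising the degree in the orthonormal factor turns the compact relaxation (2) into a polynomial-size approximation scheme for fixed rank and condition number. For fixed rank, the worst-case ratio falls from $\Omega(\kappa)$ to $\Theta(1+\kappa/d)$, and it tends to one uniformly in the matrix dimensions.

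These results are theoretical. We have not optimized the constants or run experiments, and the levels prescribed by Theorem 1 are beyond current solvers. Two questions remain open: the correct power of $k$, which lies between one and three, and whether the level must grow linearly in $1/\varepsilon$.

## Supplementary Material

### EC.1. Proof of Theorem 3

We encode parity equations in low-rank matrices, in the spirit of the reductions for product states by Harrow et al. (2019). We use the following form of the sum-of-squares lower bound for random 3XOR.

**Fact** (Grigoriev 2001, Schoenebeck 2008). There is a constant $C_0$ such that, for every $D\ge2$, some system of $p$ equations $\omega_i\omega_j\omega_l=\tau$, with $1\le p\le C_0D$, signs $\tau\in\{\pm1\}$ and unknowns $\omega\in\{\pm1\}^N$, has two properties.

1. Every assignment violates at least $p/4$ equations.
2. There is a linear functional $\tilde{\mathbb E}$ on polynomial functions of degree at most $2D$ on $\{\pm1\}^N$ with $\tilde{\mathbb E}[1]=1$, with $\tilde{\mathbb E}[f^2]\ge0$ for $\deg f\le D$, and with $\tilde{\mathbb E}[\omega_i\omega_j\omega_l]=\tau$ for each equation.

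*Proof of Theorem 3.* **The instance.** Take $D=d+1$ and $\nu=3\lceil p/k\rceil=O(\max\{1,d/k\})$. List the equations cyclically until the list has length $k\nu/3\ge p$. Each equation appears at least $k\nu/(6p)$ times, so every assignment violates at least $k\nu/24$ listed equations.

Let $n=m=k(\nu+1)$, and divide the indices into $k$ blocks, each labeled $0,1,\dots,\nu$. Assign $\nu/3$ listed equations to each block. Give each listed equation its own three nonzero positions $(a,b,c)$ in its block, and let $j(a)$ denote the variable at position $a$.

Let $\mathcal A$ be the affine space of block diagonal matrices $X^\circ$ for which some $\xi\in\mathbb R^N$ satisfies, in every block,

$$
X^\circ_{00}=1,\qquad X^\circ_{a0}=X^\circ_{0a}=\frac{\xi_{j(a)}}{\sqrt\nu},\qquad X^\circ_{aa}=\frac1\nu\qquad(1\le a\le\nu),
$$

together with $X^\circ_{ab}=\tau\xi_{j(c)}/\nu$ for each equation with positions $(a,b,c)$ and sign $\tau$. Set

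$$
q_0(X)=\|X\|^2+(\kappa-1)\operatorname{dist}(X,\mathcal A)^2 .
$$

Then $Q_0=I+(\kappa-1)P$ for an orthogonal projection $P$, so Assumption 1 holds.

**Upper bound on $z_d$.** Let the $l$th column of $U(\omega)$ be supported on block $l$, with entry $1/\sqrt2$ at position $0$ and entry $\omega_{j(a)}/\sqrt{2\nu}$ at position $a$. Let $V(\omega)=2U(\omega)$. Both matrices are affine in $\omega$, and $U^\top U=I_k$ on the cube. Hence $L[f]=\tilde{\mathbb E}[f(U(\omega),V(\omega))]$ belongs to $\mathcal L_d^k$.

The matrix $X(\omega)=U(\omega)V(\omega)^\top$ has squared norm $4k$. For each equation, replace its $(a,b)$ entry by $\tau\omega_{j(c)}/\nu$. This produces a matrix $X^\circ(\omega)\in\mathcal A$. Since $\tilde{\mathbb E}[(\omega_{j(a)}\omega_{j(b)}-\tau\omega_{j(c)})^2]=0$, we have $\tilde{\mathbb E}\|X-X^\circ\|^2=0$. Moreover,

$$
\|X-X^\circ\|^2-\operatorname{dist}(X,\mathcal A)^2=\|(I-P)(x-x^\circ)\|^2
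$$

is a sum of squares of quadratics in $\omega$. Therefore $z_d\le L[q_0]\le4k$.

**Lower bound on $z^\star$.** Fix $X^\circ\in\mathcal A$ with parameter $\xi$, and let $\omega=\operatorname{sign}(\xi)$, where $\operatorname{sign}(0)=1$. By the Eckart–Young theorem, a nearest matrix $X$ of rank at most $k$ can be chosen block diagonal. We claim that

$$
\|X-X^\circ\|^2\ge\frac{\#\{\text{listed equations violated by }\omega\}}{400\nu^2}. \tag{EC.1}
$$

First consider a block in which $X$ has rank one, and let $\Delta$ be that block of $X-X^\circ$. We prove (EC.1) for this block and its equations. If $\|\Delta\|^2>1/(400\nu)$, this is immediate, since the block has at most $\nu$ equations. Otherwise, all entries of $\Delta$ are at most $1/(20\sqrt\nu)$ in absolute value.

Suppose that an equation with positions $(a,b,c)$ has $|\Delta_{aa}|,|\Delta_{bb}|,|\Delta_{cc}|,|\Delta_{ab}|\le1/(5\nu)$. Since the block has rank one,

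$$
(\sqrt\nu X_{a0})(\sqrt\nu X_{0a})=X_{00}\cdot\nu X_{aa}\ge0.95\cdot0.8 .
$$

Both factors on the left are within $1/20$ of $\xi_{j(a)}$, so $|\xi_{j(a)}|>1/2$. The same holds for $b$ and $c$. Comparing signs in

$$
(\sqrt\nu X_{a0})(\sqrt\nu X_{0b})=X_{00}\cdot\nu X_{ab}
$$

gives $\omega_{j(a)}\omega_{j(b)}=\tau\omega_{j(c)}$, so the equation is satisfied. Different equations use disjoint entries. Each violated equation therefore contributes at least $1/(25\nu^2)$ to $\|\Delta\|^2$.

Now let $k_0$ be the number of blocks in which $X$ is zero. Each contributes at least $(X^\circ_{00})^2=1$ to $\|X-X^\circ\|^2$. The ranks of the $k$ blocks sum to at most $k$, so at most $k_0$ blocks have rank two or more. The blocks of rank different from one thus contain at most $k_0\nu$ equations and contribute at least $k_0$. This proves (EC.1).

Since $X^\circ\in\mathcal A$ was arbitrary, every matrix of rank at most $k$ has squared distance at least $k/(9600\nu)$ from $\mathcal A$. Using $\kappa\ge2$ and $z_d\le4k$,

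$$
z^\star\ge\frac{(\kappa-1)k}{9600\,\nu}\ge\frac{\kappa}{76800\,\nu}\,z_d .
$$

The result follows from $\nu=O(\max\{1,d/k\})$. ∎
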